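# The Feature Complexity of Optimization Hyper-parameter Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization hyper-parameter laws predict the logarithm of the final training loss by linear regression on a fixed list of features of the learning-rate (LR) schedule. We ask how long this list must be. We work with the stochastic differential equation (SDE) for SGD that motivates these laws, with $S$ steps and fixed relative accuracy, and we allow arbitrary features. For quadratic losses, the optimal number of features is $\exp\big((\log S)^{1/2+o(1)}\big)$. The square root comes from the approximate rank of set disjointness. This cost is caused by the logarithm: a law that is linear in the loss itself needs $\Theta(\log^{3/2}S)$ features, and we give them explicitly. Beyond quadratics, a lookup table is essentially optimal. The optimal number is $\exp(\Theta(S^2))$ for smooth non-convex losses, and $\exp(\Theta(S\log S))$ for smooth convex losses with a small enough polynomial floor.

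## 1 Introduction

The LR schedule of a large language model has to be chosen before training starts. This has led to formulas that predict the final loss from the schedule. The Opt-Laws of Xie et al. (2024) have the form

$$\log(\text{Loss})\approx \mathbf c^\top F(\eta).$$

The vector $F(\eta)$ contains fifteen features and an intercept. Most of the features are built from integrals of $\eta$ and $(\eta')^2$ suggested by an SDE analysis, and the coefficients $\mathbf c$ are fitted to the training problem.

Such a law assumes that the maps from schedule to log-loss, taken over all training problems, lie close to one low-dimensional linear space. Existing work proposes particular spaces and tests them. It does not say what dimension is needed, or whether better features could make a short law accurate on every problem covered by the SDE analysis.

We call the least possible dimension the **feature complexity**, and we determine it for three classes of losses. Our contributions are as follows:

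- For quadratic losses, we show that a log-linear law of accuracy $\varepsilon$ needs $\exp\big(\widetilde\Theta(\sqrt{\log S\log(1/\varepsilon)})\big)$ features, where the tilde hides powers of $\log\log S$. The lower bound uses only step-decay schedules.
- We construct a law that is linear in the loss and has $O\big(\log^{3/2}S\,\sqrt{\log(1/\varepsilon)}\big)$ features. We prove that this order is optimal.
- For smooth convex and non-convex losses, we show that the logarithm of the feature complexity has order $S\log S$ and $S^2$, respectively. The convex result needs a small enough polynomial floor on the loss. Both lower bounds hold even if the law is used only to rank schedules.

**Roadmap.** Sec. 2 discusses related work. Sec. 3 defines feature complexity. Sec. 4 treats quadratic losses, and Sec. 5 treats convex and non-convex losses. All proofs are in Appendix A.

## 2 Related Work

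### 2.1 Schedule-Aware Scaling Laws

Tissue et al. (2024) and Luo et al. (2025) give empirical formulas for the loss under a general schedule. Schaipp et al. (2025) and Bu et al. (2026) use bounds from convex optimization as predictors. Li et al. (2026) and Bordelon and Mori (2026) optimize schedules in power-law regression models. Each of these works studies a specific predictor or model. Blum et al. (2021) bound the number of problem instances needed to learn a good annealing schedule, which is a different resource. We know of no earlier bounds on the optimal number of schedule features.

### 2.2 Low-Rank Approximation of Exponential Kernels

The kernel $e^{-\lambda u}$ on $[0,1]\times[0,S]$ has approximations of rank $O(\log S\log(1/\delta))$ with absolute error $\delta$; see Rokhlin (1988) and Kaye et al. (2022). Predicting a polynomially small loss requires a polynomially small $\delta$, so this approach gives $O(\log^2S)$ features. We show that the correct exponent for relative error is $3/2$.

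### 2.3 Approximate Rank

The set-disjointness matrix on $r$ elements has approximate rank $2^{\Theta(\sqrt r)}$. This was established through quantum communication complexity (Razborov, 2003; Aaronson and Ambainis, 2005). The work closest in spirit to ours is Klivans and Sherstov (2010), which uses approximate rank to limit regression with arbitrary features for learning disjunctions.

We use two results from this area: the pattern matrix theorem (Sherstov, 2011) and the approximate degree of AND (Buhrman et al., 1999; de Wolf, 2008). Our upper bound adapts approximate inclusion–exclusion (Linial and Nisan, 1990). The constructions in Sec. 5 draw on two known ideas: gradient methods can carry out computations (Chatziafratis et al., 2019), and convex functions can single out arbitrary subsets of separated points on a sphere (as in Feldman, 2016).

## 3 Hyper-parameter Laws and Their Feature Complexity

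A schedule is a vector $\eta\in[0,1]^S$. We count time in steps and set $\eta(t)=\eta_k$ on $[k-1,k)$. We use the SDE of Xie et al. (2024) with a constant noise covariance:

$$d\mathbf X_t=-\eta(t)\nabla f(\mathbf X_t)\,dt+\eta(t)\,\boldsymbol\Sigma^{1/2}d\mathbf W_t .\tag{SGD-SDE}$$

A *problem* is a triple $P=(f,\boldsymbol\Sigma,\mathbf X_0)$ in any finite dimension. Its final loss is $\mathcal L_P(\eta)=\mathbb E f(\mathbf X_S)$. We fix a constant $p\ge1$.

**Assumption 1 (Smoothness and Scale).** The gradient $\nabla f$ is $1$-Lipschitz, $\operatorname{Tr}\boldsymbol\Sigma\le1$, and $f(\mathbf X_0)\le1$.

**Assumption 2 (Polynomial Floor).** $\inf f\ge S^{-p}$.

Assumption 1 fixes the units. Assumption 2 means that a law never has to resolve exponentially small losses. Let $\mathcal N$ be the class of all problems satisfying both assumptions. Let $\mathcal C$ and $\mathcal Q$ be the subclasses with convex and quadratic $f$.

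**Definition 1 (Feature Complexity).** For a class $\mathcal P$, let $m_{\log}(\mathcal P)$ be the least $m$ for which there are a map $F:[0,1]^S\to\mathbb R^m$ and vectors $\mathbf c_P\in\mathbb R^m$ with

$$\big|\mathbf c_P^\top F(\eta)-\log\mathcal L_P(\eta)\big|\le\varepsilon\qquad\text{for all }P\in\mathcal P,\ \eta\in[0,1]^S.$$

Define $m_{\rm lin}(\mathcal P)$ in the same way with the requirement $|\mathbf c_P^\top F(\eta)-\mathcal L_P(\eta)|\le\varepsilon\mathcal L_P(\eta)$.

We call these *log-linear* and *linear* laws. The map $F$ is arbitrary and may depend on $S$ and $\varepsilon$. Opt-Laws is a log-linear law. Its exponents are selected from a finite list, which amounts to using a bounded number of additional features.

Throughout, $S$ is sufficiently large and $1/S\le\varepsilon\le1/100$. The positive constants $c,C$, and all implied constants, depend only on $p$. We write

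$$n=\log S,\qquad \ell=\log(1/\varepsilon),\qquad \Lambda=\sqrt{n\ell}.$$

## 4 Laws for Quadratic Losses

Quadratic problems include the Gaussian approximation at a local minimum, from which Xie et al. (2024) derive their escape features. Put $u(t)=2\int_t^S\eta$ and

$$B_\eta(\lambda)=e^{-\lambda u(0)},\qquad G_\eta(\lambda)=2\lambda\int_0^S\eta(t)^2e^{-\lambda u(t)}\,dt .$$

These describe the bias and the noise left in a direction of curvature $\lambda$.

**Proposition 1 (Loss Representation).** *Every $P\in\mathcal Q$ satisfies*

$$\mathcal L_P(\eta)=f_{\min}+\int B_\eta\,d\mu+\int G_\eta\,d\nu,\tag{1}$$

*where $\mu,\nu$ are finitely supported nonnegative measures on $(0,1]$, $f_{\min}\ge S^{-p}$, $f_{\min}+|\mu|\le1$, and $|\nu|\le1/4$. Every such triple $(f_{\min},\mu,\nu)$ arises from some $P\in\mathcal Q$.*

### 4.1 Linear Laws

**Theorem 1 (Optimal Linear Law).** $\;m_{\rm lin}(\mathcal Q)=\Theta(\Lambda\log S)$.

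**Practical interpretation.** The features that attain this bound are

$$1,\qquad \beta_i(u(0)),\qquad \int_0^S\eta(t)^2\,\beta_i(u(t))\,dt,\tag{2}$$

where each $\beta_i$ is a Gaussian window restricted to a dyadic interval. They record the total $\int\eta$, and how $\int\eta^2$ is distributed according to the amount of learning still to come. They involve no derivative of the schedule.

### 4.2 Log-Linear Laws

Two propositions describe the effect of the logarithm. The first recovers the logarithm of a sum of $J$ terms from the logarithms of its sub-sums with about $\sqrt J$ terms.

**Proposition 2 (Inclusion–Exclusion for the Logarithm).** *Let $J\ge1$ and $0<\delta\le1/3$. There are an integer $d\le\min\{J,C\sqrt{J\log(1/\delta)}\}$ and reals $c_T$, indexed by $T\subseteq[J]$ with $|T|\le d$, such that $\sum_T|c_T|\le(8e)^d$ and the following holds. For all $Z_0>0$ and $Z_1,\dots,Z_J\ge0$, with $Z_T=Z_0+\sum_{j\in T}Z_j$,*

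$$\Big|\log Z_{[J]}-\sum_Tc_T\log Z_T\Big|\le\delta\log\frac{Z_{[J]}}{Z_0}.$$

The second shows that a cooldown can set the noise at many curvatures independently.

**Proposition 3 (Encoding by Step Decay).** *Let $K\ge2$ and $J\ge1$ be integers, let $R=4K$, and suppose $R^{4J}\le S$. Put $\lambda_j=R^{-4(J-j)}$. For every $x\in[1,K]^J$ there is a nonincreasing schedule with $J$ constant phases such that $G_\eta(\lambda_j)=R^{-j}x_j$ for all $j\in[J]$.*

**Theorem 2 (Optimal Log-Linear Law).** *We have*

$$\frac{c\,\Lambda}{\log\log S}\le\log m_{\log}(\mathcal Q)\le C\Lambda(\log\log S)^{3/2}.$$

*In particular, $m_{\log}(\mathcal Q)=\exp\big((\log S)^{1/2+o(1)}\big)$ for fixed $\varepsilon$. Moreover, every log-linear law with at most $\exp\big(c\sqrt{\log S/\log\log S}\big)$ features mispredicts some loss by a factor of at least $(\log S)^{1/13}$. Both lower bounds hold for nonincreasing schedules and problems started at a minimizer.*

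**Discussion.** There are about $\log S$ relevant bands of curvature. The schedule determines which bands would be left noisy, and the problem determines which bands carry weight. A linear law only has to count the bands in both sets, and this count is an inner product. A log-linear law has to detect whether the count is zero, which is set disjointness. As a result, no polylogarithmic list of features suffices for a log-linear law, although $S^{o(1)}$ features do at fixed accuracy.

## 5 Laws beyond Quadratic Losses

For any class, one can divide $[0,1]^S$ into small cubes and use their indicators as features. The next two theorems show that this lookup table is optimal up to the constant in the exponent. In both, $m$ stands for either $m_{\log}$ or $m_{\rm lin}$.

**Theorem 3 (Convex Losses).** *We have*

$$c\,S^{\min\{1,\,p/70\}}\log S\le\log m(\mathcal C)\le CS\log S .$$

*In particular, $\log m(\mathcal C)=\Theta(S\log S)$ when $p\ge70$.*

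**Theorem 4 (Non-Convex Losses).** *For every $p\ge 1$, $\;\log m(\mathcal N)=\Theta(S^2)$.*

Both lower bounds hold for nonincreasing schedules. They also hold if the scores $\mathbf c_P^\top F(\eta)$ only have to order correctly those pairs of schedules whose losses differ by a factor of two or more.

**Discussion.** The proof builds a smooth convex loss whose dynamics record the schedule in flat directions. A weak additional term then evaluates an arbitrary function of the record. Convex dynamics cannot amplify small differences, so only $O(\log S)$ bits of each LR affect the prediction. A saddle amplifies them exponentially, so $\Theta(S)$ bits of each LR can matter.

## 6 Conclusion

We determined how many schedule features a hyper-parameter law needs under the SGD-SDE. On quadratic losses, a short and explicit law exists if it is fitted to the loss itself. Fitting the log-loss raises the number of features from $\log^{3/2}S$ to $\exp((\log S)^{1/2+o(1)})$. Smoothness, with or without convexity, permits no short law. The empirical success of short laws must therefore rest on further structure in the losses or in the schedules tested.

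## Appendix A. Theory Supplement

We use two published results. For $\phi:\{0,1\}^r\to\{0,1\}$, let $\deg_\delta\phi$ be the least degree of a real polynomial that is within $\delta$ of $\phi$ on $\{0,1\}^r$.

**Fact 1** (Buhrman et al., 1999; de Wolf, 2008). *For $2^{-r}\le\delta\le1/3$, we have $\deg_\delta(\mathrm{AND}_r)=\Theta(\sqrt{r\log(1/\delta)})$.*

The upper bound also holds for smaller $\delta$, since the degree never exceeds $r$.

**Fact 2** (Sherstov, 2011). *Consider the matrix with rows $x\in\{0,1\}^{r\times2}$, columns $(v,w)\in\{1,2\}^r\times\{0,1\}^r$, and entries $\phi(x_{1,v_1}\oplus w_1,\dots,x_{r,v_r}\oplus w_r)$. If a matrix of rank $m$ is entrywise within $\delta\le1/6$ of it, then $m+1\ge\delta^2\,2^{\deg_{2\delta}\phi}$.*

This is the approximate-rank bound for $(2r,r,\phi)$-pattern matrices, converted from $\pm1$ values to $0/1$ values.

### A.1 Proofs for Linear Laws

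#### A.1.1 Proof of Proposition 1

After a translation, $f=f_{\min}+\frac12\mathbf x^\top\mathbf H\mathbf x$ with $0\preceq\mathbf H\preceq\mathbf I$. In an eigenbasis of $\mathbf H$, coordinate $i$ solves a scalar linear SDE, so

$$\mathbb EX_{S,i}^2=X_{0,i}^2e^{-\lambda_iu(0)}+\Sigma_{ii}\int_0^S\eta(t)^2e^{-\lambda_iu(t)}dt .$$

This gives (1) with $\mu=\sum\frac12\lambda_iX_{0,i}^2\delta_{\lambda_i}$ and $\nu=\sum\frac14\Sigma_{ii}\delta_{\lambda_i}$, where the sums run over $\lambda_i>0$. Diagonal $\mathbf H$ and $\boldsymbol\Sigma$ give the converse. ∎

#### A.1.2 Relative Approximation of the Exponential Kernel

**Lemma 1.** *Let $A\ge1$ and $e^{-A}\le\delta\le1/2$. There are $O(n\sqrt{A\log(1/\delta)})$ pairs of bounded measurable functions $\alpha_i,\beta_i$ such that*

$$\Big|e^{-\lambda u}-\sum_i\alpha_i(\lambda)\beta_i(u)\Big|\le\delta e^{-\lambda u}+e^{-A}\qquad(0\le\lambda\le1,\ 0\le u\le2S).$$

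*Proof.* Cover $[0,2S]$ by $[0,1]$ and $O(n)$ dyadic intervals $(U/2,U]$. We treat each interval separately and write $U$ for its right endpoint. If $\lambda U>2A$, then $e^{-\lambda u}\le e^{-A}$, and we use the approximation $0$.

Otherwise put $a=-\lambda U/\sqrt{2A}$ and $b=\sqrt{2A}\,u/U$. Then $e^{-\lambda u}=e^{ab}$ and $|a+b|\le\sqrt{2A}$. For every real $w$,

$$e^{wa-a^2/2}\cdot e^{-(b-w)^2/2}=e^{ab}\,e^{-(w-a-b)^2/2}.$$

The left side is a function of $\lambda$ times a function of $u$. Let $h=\log(1/\delta)^{-1/2}$. Poisson summation gives

$$\Big|\frac h{\sqrt{2\pi}}\sum_{w\in h\mathbb Z}e^{-(w-a-b)^2/2}-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2/h^2}\le\frac\delta2 .$$

The terms with $|w|>\sqrt{2A}+C\sqrt{\log(1/\delta)}$ contribute at most $\delta/2$ to the normalized sum. Discarding them leaves $O(\sqrt A/h)$ terms. ∎

#### A.1.3 Proof of Theorem 1

**Upper bound.** Apply Lemma 1 with $\delta=\varepsilon/2$ and $A=(p+3)n$, and substitute the result into (1). We obtain a linear combination of the $O(n\Lambda)$ features in (2). Its error is at most $\frac\varepsilon2\mathcal L_P+(1+S/2)e^{-A}\le\varepsilon\mathcal L_P$.

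**Lower bound.** Use constant schedules, indexed by $u=u(0)\in[0,2S]$, and the problems with $f_{\min}=1/S$, $\mu=\frac12\delta_\lambda$ and $\nu=0$. Doubling the predictions of an $m$-feature linear law gives a kernel $M$ of rank at most $m$ with

$$|M(u,\lambda)-e^{-\lambda u}|\le\varepsilon e^{-\lambda u}+3/S.\tag{3}$$

Let $k=\lfloor\Lambda/(4\pi)\rfloor$, $L=\lfloor n/3\rfloor$ and $D=Lk$. For $b\in[L]$ and $i,j\in[k]$, put

$$u_{b,i}=16^bn\,(2-i/k),\qquad\lambda_{b,j}=16^{-b-1}(1+j/k).$$

These points lie in the allowed ranges. Let $\mathbf M$ be the $D\times D$ matrix with entries $M(u_{b,i},\lambda_{b',j})$. All its entries are at most $2$ in absolute value. When $b>b'$ we have $\lambda u\ge n$, so the entry is at most $5/S$ in absolute value. Setting these entries to zero gives a block triangular matrix $\mathbf T$ with $\|\mathbf T\|_{\rm op}\le2D$ and $\|\mathbf T-\mathbf M\|_{\rm op}\le5D/S$.

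We may assume $m\le D$. At most $m$ singular values of $\mathbf T$ exceed $5D/S$, so

$$|\det\mathbf T|\le(5D)^DS^{m-D}.\tag{4}$$

We next bound the determinant from below. In a diagonal block, $\lambda u\le n/4$. By (3), its entries equal $e^{-\lambda u}$ up to relative error $\varepsilon+3S^{-3/4}\le\sqrt\varepsilon/4$. Expanding the product $\lambda_{b,j}u_{b,i}$ gives positive numbers $a_i,a_j'$ with

$$e^{-\lambda_{b,j}u_{b,i}}=a_i\,a'_j\,e^{-\gamma(i-j)^2/2},\qquad\gamma=\frac n{16k^2}\in\Big[\frac{\pi^2}\ell,\,2\pi\Big].$$

Taking $i=j$ shows that $a_ia_i'\ge S^{-1/4}$.

Put $g=\sqrt{2\pi/\gamma}\ge1$. By Poisson summation, the Toeplitz matrix $(e^{-\gamma(i-j)^2/2})_{i,j}$ has symbol

$$g\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2/(2\gamma)}\ge g\,e^{-\pi^2/(2\gamma)}\ge g\sqrt\varepsilon .$$

Its eigenvalues are therefore at least $g\sqrt\varepsilon$. Its row and column sums are at most $1+g\le2g$, so an entrywise relative perturbation of size $\sqrt\varepsilon/4$ has operator norm at most $g\sqrt\varepsilon/2$. After such a perturbation, all singular values are at least $\sqrt\varepsilon/2\ge S^{-1/2}/2$.

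It follows that $|\det\mathbf T|\ge(S^{-3/4}/2)^D$. Comparing with (4) and using $D\le n^2$, we get

$$m\ge\frac D4-\frac{D\log(10D)}n\ge\frac D5\ge c\,n\Lambda.\qquad∎$$

### A.2 Proofs for Log-Linear Laws

#### A.2.1 Proof of Proposition 2

Take a $\delta/2$-approximation of $\mathrm{AND}_J$ from Fact 1. Average it over permutations of the variables and divide by its value at $(1,\dots,1)$. The result equals $1$ at that point and is at most $\delta$ in absolute value elsewhere on the cube. By symmetry, it agrees on the cube with a univariate polynomial of degree at most $d$ in $w=\sum_jx_j$. Write its multilinear form as $\Pi(x)=\sum_{|T|\le d}c_T\prod_{j\in T}x_j$. Then $\sum_Tc_T=1$.

To bound the coefficients, use Lagrange interpolation at $w=0,g,\dots,dg$, where $g=\lfloor J/d\rfloor\ge J/(2d)$. As a polynomial in $x$, each factor $w-kg$ has coefficient $\ell_1$-norm at most $2J$. This norm is submultiplicative and does not increase under multilinearization. Hence

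$$\sum_T|c_T|\le\sum_{i=0}^d\frac{(2J/g)^d}{i!\,(d-i)!}\le\frac{(8d)^d}{d!}\le(8e)^d.$$

For $x\in[0,1]^J$, the value $\Pi(x)$ is the mean of $\Pi$ over independent Bernoulli variables with means $x_j$. Thus $|\Pi(x)-\prod_jx_j|\le\delta(1-\prod_jx_j)$. Put $x_j=e^{-tZ_j}$ and multiply by $e^{-tZ_0}$:

$$\Big|\sum_Tc_T\big(e^{-tZ_T}-e^{-tZ_{[J]}}\big)\Big|\le\delta\big(e^{-tZ_0}-e^{-tZ_{[J]}}\big).$$

Now integrate against $dt/t$ and use Frullani's formula $\int_0^\infty(e^{-ta}-e^{-tb})\,dt/t=\log(b/a)$. ∎

#### A.2.2 Proof of Proposition 3

Let $\xi\in[1/2,2K]^J$. Give phase $j$ the LR $h_j=R^{-j}\xi_j$, so that $1\ge h_1\ge\dots\ge h_J$. Phase $j\ge2$ lasts $R^{4J-3j+1}$ steps. Phase $1$ takes all the remaining steps, of which there are at least $R^{4J-2}$.

Let $U_i$ be twice the integral of $\eta$ over phase $i$, and let $V_i=\sum_{i'>i}U_{i'}$. Direct integration gives

$$G_\eta(\lambda_j)=\sum_ih_i\,e^{-\lambda_jV_i}\big(1-e^{-\lambda_jU_i}\big).$$

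We have $\lambda_jU_i\ge R^{4(j-i)+1}$ for all $i$, and $\lambda_jU_i\le R^{4(j-i)+2}$ for $i\ge2$. These bounds have three consequences:

- The term $i=j$ is at least $h_j(1-2R^{-2})(1-e^{-R})\ge h_j/2$.
- The terms $i\ge j$ sum to at most $h_j$.
- For $i<j$, we have $\lambda_jV_i\ge R(j-i)$ and $h_i\le R^{j-i+1}h_j$. These terms sum to at most $h_j\sum_{k\ge1}R^{k+1}e^{-Rk}\le h_j$.

So $\rho_j(\xi)=G_\eta(\lambda_j)/h_j$ lies in $[1/2,2]$, and it is continuous in $\xi$. The map $\xi\mapsto(x_j/\rho_j(\xi))_j$ sends $[1/2,2K]^J$ to itself. By Brouwer's theorem it has a fixed point, and there $G_\eta(\lambda_j)=R^{-j}x_j$ for every $j$. ∎

#### A.2.3 Proof of Theorem 2: Upper Bound

**Step 1: each schedule has $O(n)$ spectral bands.** Let $\zeta=S^{-p}/4$, $A=\log(1/\zeta)$ and $\lambda_0=\zeta/(2S)$. The substitution $v=u(t)$ gives $G_\eta(\lambda)=\int_0^{u(0)}\theta(v)\lambda e^{-\lambda v}dv$, where $\theta(v)\in[0,1]$ is the LR at that time. Splitting the following integral at $\lambda v=A$ yields

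$$0\le G_\eta-\lambda G_\eta'=\int_0^{u(0)}\theta(v)\,\lambda v\,\lambda e^{-\lambda v}dv\le AG_\eta+(A+1)\zeta .$$

Also $0\le-\lambda B_\eta'\le A(B_\eta+\zeta)$. Thus both $g=B_\eta$ and $g=G_\eta$ satisfy

$$-2A\le\frac{d\log(g+\zeta)}{d\log\lambda}\le1,\qquad\zeta\le g+\zeta\le2.\tag{5}$$

On $(0,\lambda_0]$, the function $g+\zeta$ varies by a factor of at most $2$, and we take this interval as one band. On $[\lambda_0,1]$, the upper bound on the derivative in (5) limits the upward variation of $\log(g+\zeta)$ to $\log(1/\lambda_0)$. Its range has length $O(n)$, so its total variation is $O(n)$.

Fix a geometric grid on $[\lambda_0,1]$ with ratio at most $e^{1/(2A)}$ and $O(n^2)$ points. The variation on each grid interval is at most $1$. Merge consecutive intervals until the accumulated variation first reaches $1$, and repeat. This partitions $(0,1]$ into $O(n)$ bands. On each band, $e^{k-3}\le g+\zeta\le e^k$ for some integer $k$ with $|k|=O(n)$.

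The *label* of a band consists of its type ($B$ or $G$), its endpoints, and $k$. There are $O(n^5)$ possible labels. After padding with empty bands, every schedule has the same number $J=O(n)$ of bands.

**Step 2: reduction to few bands.** For band $I_j$, let $(g_j,\pi_j)$ be $(B_\eta,\mu)$ or $(G_\eta,\nu)$ according to its type. Put

$$Z_j=\int_{I_j}(g_j+\zeta)\,d\pi_j,\qquad Z_0=f_{\min}-\zeta(|\mu|+|\nu|)\ge S^{-p}/2 .$$

Then $Z_{[J]}=\mathcal L_P(\eta)$ and $\log(Z_{[J]}/Z_0)\le(p+1)n$. Apply Proposition 2 with $\delta=\varepsilon/(2(p+1)n)$. It gives

$$\Big|\log\mathcal L_P(\eta)-\sum_{|T|\le d}c_T\log Z_T\Big|\le\frac\varepsilon2,\qquad d=O(d_*),\quad d_*=\sqrt{n(\ell+\log n)}.$$

It remains to approximate each $\log Z_T$ within $\varepsilon'=\frac\varepsilon2(8e)^{-d}$. Note that $\log(1/\varepsilon')=O(d_*)=O(n)$.

**Step 3: Taylor expansion.** Fix $T$ and a label for each $j\in T$, and consider only the schedules with these labels. The number $Y=Z_0+\sum_{j\in T}e^{k_j}\pi_j(I_j)$ then depends only on $P$. It satisfies $Y\ge S^{-p}/2$ and $e^{-3}\le Z_T/Y\le1$.

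Since the bands are now fixed, $Z_T$ is a constant plus integrals of $B_\eta$ and $G_\eta$ against restrictions of $\mu$ and $\nu$. Apply Lemma 1 with both error parameters equal to $e^{-Cn}$, for $C$ large. We obtain $m_0=O(n^2)$ features and a linear combination $\xi$ of them, with coefficients depending on $P$, such that

$$|\xi-(1-Z_T/Y)|\le\varepsilon'/100 .$$

Then $|\xi|\le0.96$ and $|\log(1-\xi)-\log(Z_T/Y)|\le\varepsilon'/4$. For some $q=O(d_*)$, it follows that

$$\Big|\log Z_T-\log Y+\sum_{i=1}^q\frac{\xi^i}i\Big|\le\varepsilon'.$$

This approximation is a linear combination of at most $(m_0+1)^q$ monomials in the $m_0$ features.

Multiply each monomial by the indicator that $\eta$ has the chosen labels. Collect these functions over all $T$ and all choices of labels. They form a log-linear law of accuracy $\varepsilon$, and their number is at most

$$(J+1)^d\,(Cn^5)^d\,(m_0+1)^q=\exp\big(O(d_*\log n)\big).$$

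Finally, $d_*\log n=O(\Lambda(\log n)^{3/2})$. ∎

#### A.2.4 Proof of Theorem 2: Lower Bounds

**Step 1: the loss counts intersections.** Let $Q=\lceil n\rceil$, $K=Q^4+1$, $R=4K$, $r=\lfloor n/(16\log R)\rfloor$ and $J=4r$. Then $r=\Theta(n/\log n)$ and $R^{4J}\le S$. For $a\in\{0,1\}^J$, let $\eta_a$ be the schedule from Proposition 3 with $x_j=1+Q^4a_j$.

For $b\in\{0,1\}^J$ with exactly $r$ ones, and for $0\le i\le Q$, define a problem $P_{b,i}$ by

$$\mu=0,\qquad\nu=\frac1S\sum_jb_jR^j\delta_{\lambda_j},\qquad f_{\min}=\frac{Q+iQ^2-r}S .$$

These data satisfy the constraints in Proposition 1. With $w=\langle a,b\rangle$, we have

$$\log\mathcal L_{P_{b,i}}(\eta_a)=\log(Q/S)+\log(1+iQ+Q^3w).$$

**Step 2: finite differences isolate $w=0$.** For $1\le q\le Q$, Frullani's formula gives

$$D_q(w):=\sum_{i=0}^q(-1)^{i+1}\binom qi\log\mathcal L_{P_{b,i}}(\eta_a)=\int_0^\infty e^{-t(1+Q^3w)}(1-e^{-tQ})^q\,\frac{dt}t .$$

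Restricting the integral to $[Q^{-1/2},1]$ shows that $D_q(0)\ge c\log Q\ge3$. For $w\ge1$, the inequality $1-e^{-tQ}\le tQ$ gives

$$0\le D_q(w)\le(q-1)!\,Q^{-2q}\le Q^{-q}.$$

Suppose a log-linear law has $m$ features and error at most $E$ on these pairs. Take the same alternating combination of its coefficient vectors and divide by $D_q(0)$. The resulting matrix has rank at most $m$. It differs entrywise from $\mathbf 1[\langle a,b\rangle=0]$ by at most

$$\frac{2^qE+Q^{-q}}{D_q(0)}.\tag{6}$$

**Step 3: approximate rank.** Index the $J$ coordinates by $(s,t,e)\in[r]\times\{1,2\}\times\{0,1\}$. To a row $x$ in Fact 2, assign $a_{s,t,e}=\mathbf 1[x_{s,t}=e]$. To a column $(v,w)$, assign $b_{s,t,e}=\mathbf 1[(t,e)=(v_s,w_s)]$. Then $\langle a,b\rangle=0$ exactly when $x_{s,v_s}\oplus w_s=1$ for all $s$. So our matrix contains an approximation of the pattern matrix of $\mathrm{AND}_r$.

For $E=\varepsilon$, take $q=\lceil\frac12\log_2(1/\varepsilon)\rceil\le Q$. Then (6) is at most $\sqrt\varepsilon\le1/10$. If $\ell\le c_0r$ for a small constant $c_0$, Facts 1 and 2 give

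$$\log(m+1)\ge c\sqrt{r\ell}-\ell\ge\tfrac c2\sqrt{r\ell}\ge c'\Lambda/\sqrt{\log n}.$$

If $\ell>c_0r$, apply this bound at the weaker accuracy $e^{-c_0r}$. It gives $\log(m+1)\ge cr\ge c'\Lambda/\log n$, because $\Lambda\le n$.

For the last claim, take $E=\frac1{13}\log n$ and $q=1$. Since $D_1(0)=\log(1+Q)$, the quantity (6) is at most $1/6$. Facts 1 and 2 then give $\log(m+1)\ge c\sqrt r$. ∎

### A.3 Proofs for Convex and Non-Convex Losses

#### A.3.1 Upper Bounds in Theorems 3 and 4

Let $\omega=0$ for convex $f$, and $\omega=1$ otherwise. Smoothness and positivity give $\|\nabla f\|^2\le2f$. Itô's formula, applied after mollifying $f$, gives $\mathbb Ef(\mathbf X_t)\le1+t/2\le S$.

Run two schedules with $\|\eta-\tilde\eta\|_\infty\le\delta$ on the same Brownian motion, and put $e(t)=\mathbb E\|\mathbf X_t-\tilde{\mathbf X}_t\|^2$. Itô's formula and Young's inequality give

$$e'\le(2\omega+1/S)\,e+S\delta^2\,\mathbb E\|\nabla f(\tilde{\mathbf X}_t)\|^2+\delta^2 .$$

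Hence $e(S)\le9S^3\delta^2\exp(2\omega S)$. The two final losses differ by at most $\sqrt{2S\,e(S)}+e(S)/2$. For $\delta=S^{-p-4}\exp(-\omega S)$, this is at most $\frac\varepsilon2S^{-p}$.

Partition $[0,1]^S$ into $\lceil1/\delta\rceil^S$ equal cubes. Their indicators give both a linear and a log-linear law of accuracy $\varepsilon$. This proves both upper bounds. ∎

#### A.3.2 A Convex Loss That Records the Schedule

Call a finite set $\mathcal E$ of schedules *shattered* if the following holds for every partition of $\mathcal E$ into two nonempty parts: for some problem in the class, every loss on one part is at least twice every loss on the other. Any law then strictly separates the feature vectors of the two parts by a hyperplane. Radon's theorem gives

$$m\ge|\mathcal E|-1.\tag{7}$$

This argument uses only the ordering of the scores.

We build the problems at a convenient scale. At the end we replace $(f,\boldsymbol\Sigma,\mathbf X_0)$ by $(R^{-2}f(R\,\cdot),R^{-2}\boldsymbol\Sigma,\mathbf X_0/R)$ with $R^2=S/4$. This preserves smoothness and convexity, and it multiplies all losses by $4/S$.

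**Schedules.** Fix $0<\delta\le S^{-2}$ and let $k_0=\lfloor S/32\rfloor$. Let $\mathcal E_\delta$ consist of the nonincreasing schedules whose first $k_0$ entries lie in $(\frac12+\delta\mathbb Z)\cap[\frac12,1]$ and whose other entries equal $\frac12$. Then

$$|\mathcal E_\delta|\ge\frac{(2\delta)^{-k_0}}{k_0!}\ge(\delta S)^{-k_0}.\tag{8}$$

**Loss.** Let $\psi(t)=\int_0^t\min\{v_+,1\}\,dv$ be the one-sided Huber function. Put $\kappa=\delta S^{-5}$ and $\mathcal B=\frac14\mathbb Z\cap[4,S/8]$. The variables are a sensor $\mathbf y\in\mathbb R^d$, a clock $s\in\mathbb R$, and a memory $\mathbf x\in\mathbb R^{\mathcal B}$. With $r=\psi(\|\mathbf y\|)$, define

$$f_0=2\psi(s/2)+\kappa\sum_{b\in\mathcal B}\psi(r+s-b-x_b).$$

This function is nonnegative, convex, and $(\frac12+4\kappa S)$-smooth. Start from $\mathbf y=0$, $s=S/8$, $\mathbf x=0$. The noise acts only on $\mathbf y$, with covariance $\mathbf I_d/(2Sd)$.

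**Limit dynamics.** Use the time $v=\int_0^t\eta$, whose final value lies in $[S/2,S]$. Write $A_b=\psi'(r+s-b-x_b)$ and $A=\sum_bA_b\le S/2$. While $\|\mathbf y\|\le1$, the variables $(r,s,\mathbf x)$ satisfy

$$\dot r=\frac\eta{4S}-2\kappa rA,\qquad\dot s=-\psi'(s/2)-\kappa A,\qquad\dot x_b=\kappa A_b,\tag{9}$$

apart from a martingale term in $r$ whose quadratic variation is at most $1/d$. The solution of (9) has $r\le1/4$, whereas $\|\mathbf y\|=1$ corresponds to $r=1/2$. By Doob's and Grönwall's inequalities, $(r,s,\mathbf x)$ converges uniformly in probability to this solution as $d\to\infty$.

For every loss used below, $f(\mathbf X_S)$ is bounded in $L^2$ uniformly in $d$. Indeed, $\mathbb E\|\mathbf y\|^2\le1/2$, the loss grows at most linearly in $\|\mathbf y\|$, and the other variables have bounded drift. Limits in probability therefore pass to expected losses. We always choose $d$ last.

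The clock satisfies $\dot s\le-\psi'(s/2)$, so

$$s\le e^{-(v-S/8)/2}\qquad\text{for }v\ge S/8.\tag{10}$$

Once $s\le3$, every $A_b$ in (9) vanishes. The memory then stays at a final value $\mathbf x(\eta)$, and $\|\mathbf x(\eta)\|\le\kappa S^2\le1$.

**Lemma 2.** *Distinct $\eta,\tilde\eta\in\mathcal E_\delta$ satisfy $\|\mathbf x(\eta)-\mathbf x(\tilde\eta)\|\ge\Delta:=\delta^2S^{-7}$.*

*Proof.* Regard $\eta$ as a function of $v$, and let $q(v)=S/8-v+\frac1{4S}\int_0^v\eta$. Its slope lies in $[-1,-1+\frac1{4S}]$. While $s\ge2$, equation (9) gives $|r+s-x_b-q|\le\kappa S^2$. Afterwards, both $A_b$ and $\psi'(q-b)$ vanish. Hence

$$\Big|\frac{x_b(\eta)}\kappa-\int_0^{S/8}\psi'(q-b)\,dv\Big|\le\kappa S^3=\delta S^{-2}.$$

Suppose the schedules first differ at step $k$, with $\eta_k\ge\tilde\eta_k+\delta$. This step starts at a common time $v_0\le S/32$, and it lasts at least $1/2$ in both runs. Choose $b\in\mathcal B$ with $q(v_0)-b\in[1/8,3/8]$.

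The integrands $\psi'(q-b)$ and $\psi'(\tilde q-b)$ agree before $v_0$ and vanish after $v_0+1/2$. In between, $q-\tilde q\ge\delta(v-v_0)/(4S)$. On $[v_0,v_0+1/8]$, both arguments lie in $[0,1]$, where $\psi'$ is the identity. The two integrals thus differ by at least $\delta/(512S)$, and

$$x_b(\eta)-x_b(\tilde\eta)\ge\kappa\Big(\frac\delta{512S}-\frac{2\delta}{S^2}\Big)\ge\frac{\kappa\delta}{S^2}=\Delta.\qquad∎$$

#### A.3.3 Lower Bound in Theorem 3

First let $p\ge70$. Take $\delta=S^{-2}$, so that $\Delta=S^{-11}$ and $|\mathcal E_\delta|\ge S^{k_0}$. By pigeonhole, there is a subset $\mathcal E\subseteq\mathcal E_\delta$ of size at least $\Delta^2|\mathcal E_\delta|/3$ on which $\|\mathbf x(\eta)\|^2$ varies by at most $\Delta^2/2$. Any two distinct memory vectors from $\mathcal E$ satisfy

$$\langle\mathbf x,\mathbf x-\mathbf x'\rangle=\tfrac12\big(\|\mathbf x-\mathbf x'\|^2+\|\mathbf x\|^2-\|\mathbf x'\|^2\big)\ge\Delta^2/4 .$$

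Since $\|\mathbf x\|\le1$, each of these vectors is at distance at least $\Delta^2/4$ from the convex hull of the others.

Given a partition $\mathcal E=\mathcal U\cup\mathcal V$, let $\mathcal K$ be the convex hull of $\{\mathbf x(\eta):\eta\in\mathcal V\}$. Define

$$f=\beta+f_0+\alpha\,\psi(\operatorname{dist}(\mathbf x,\mathcal K)),\qquad\alpha=\frac{\Delta^2}{100S},\qquad\beta=\frac{\alpha\Delta^4}{100}.$$

The function $\psi(\operatorname{dist}(\cdot,\mathcal K))$ is the Moreau envelope of the distance to $\mathcal K$. It is convex, $1$-Lipschitz and $1$-smooth. So $f$ is convex and $1$-smooth.

Run $f$ and $f_0$ with the same noise. By convexity of $f_0$, the distance between the trajectories grows at rate at most $\alpha$, so it never exceeds $\Delta^2/100$. The clock bound (10) still holds. With probability tending to one as $d\to\infty$, all terms of $f_0$ other than the clock term vanish at the final time, and the clock term is at most $e^{-3S/8}$.

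Up to an error tending to zero in probability, the final distance to $\mathcal K$ is at least $0.24\Delta^2$ on $\mathcal U$ and at most $0.01\Delta^2$ on $\mathcal V$. For large $d$, the loss is therefore at least $3\beta$ on $\mathcal U$ and at most $1.1\beta$ on $\mathcal V$.

We have $f(\mathbf X_0)\le S/4$ and $4\beta/S=4\cdot10^{-4}S^{-68}\ge S^{-70}$, so the rescaled problem belongs to $\mathcal C$. Thus $\mathcal E$ is shattered, and (7) gives $\log m\ge cS\log S$.

For $p<70$, apply this construction with horizon $\lfloor S^{p/70}\rfloor$ and set the remaining LRs to zero. ∎

#### A.3.4 Lower Bound in Theorem 4

Take $\delta=e^{-S/50}$, so that $\log|\mathcal E_\delta|\ge cS^2$ by (8). Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Given $\mathcal U\subset\mathcal E_\delta$, put

$$h(\mathbf x)=\sum_{\eta\in\mathcal U}\chi\big(4\|\mathbf x-\mathbf x(\eta)\|/\Delta\big).$$

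By Lemma 2, at most one term is nonzero at any point. Near $\mathbf x(\eta)$, the function $h$ is the constant $\mathbf 1[\eta\in\mathcal U]$.

Add a noiseless variable $z$, started at $0$, and define

$$f=f_0+1+\tfrac12\cos z-\alpha\,\chi(s)\,h(\mathbf x)\sin z,\qquad\alpha=\Delta^3=e^{-0.12S}S^{-21}.$$

The Hessian of the last term has norm $O(\alpha/\Delta^2)=o(1)$, so $f$ is $1$-smooth. As before, the dynamics converge to an ODE when $d\to\infty$.

Until $s=2$, this ODE is (9), with $z=0$. From then on, the memory stays at $\mathbf x(\eta)$, because $\nabla h$ vanishes there. The new variable satisfies

$$\dot z=\tfrac12\sin z+\alpha\,\chi(s)\,\mathbf 1[\eta\in\mathcal U]\cos z .$$

It remains in $[0,\pi]$. The additional drift of the clock is $\alpha\chi'(s)h\sin z\le0$, so (10) still holds, and the final value of $f_0$ is $o(1)$.

If $\eta\notin\mathcal U$, then $z\equiv0$, and the final loss is $3/2+o(1)$.

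If $\eta\in\mathcal U$, then for $v\ge S/8$ we have $\dot z=\rho\sin(z+\varphi)$, where $\rho\ge1/2$ and $\varphi=\arctan(2\alpha)$. The quantity $|\tan((z+\varphi)/2)|$ starts at $\alpha/2$ or more and grows like $e^{\rho v}$. At least $3S/8$ units of time remain, so it ends above $\frac\alpha2e^{3S/16}$, which tends to infinity with $S$. Hence $z$ ends at $\pi-o(1)$, and the final loss is $1/2+o(1)$.

We have $f(\mathbf X_0)\le S/4$ and $\inf f\ge1/4$, so the rescaled problem belongs to $\mathcal N$ for every $p\ge1$. Thus $\mathcal E_\delta$ is shattered, and (7) gives $\log m\ge cS^2$. ∎

## Appendix B. Limitations and Scope of Validity

Our results are asymptotic and worst-case. They do not contradict good empirical fits on low-dimensional families of schedules. The lower bounds use polynomially small loss floors, so they are best read as statements about the loss above its irreducible level.

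The two bounds in Theorem 2 differ by a power of $\log\log S$ in the exponent, and we have not closed this gap. Theorem 3 is sharp only for $p\ge70$, a threshold we have not optimized. The problems behind Theorems 3 and 4 have very large dimension. Finally, we treat the SGD-SDE with constant noise covariance. The lower bounds extend to any larger class of problems, but we do not prove upper bounds for state-dependent noise or for Adam.
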